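# On large deviations of the iterated constrained bootstrap: order doubling and local convergence to the likelihood ratio

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 62F40, 62G09.

*Key words and phrases.* Large deviations, iterated bootstrap, empirical likelihood, Bahadur slope.

**Summary.** We study the iterated bootstrap test with resampling from the maximum likelihood fit of the null hypothesis. The statistic is one-sided, analytic and nondegenerate. The model is analytic and has an exponential moment; in the nonparametric case the observations are bounded. In a fixed neighbourhood of a null distribution, every iteration doubles the order of the error in the large deviation exponent. The exponents converge doubly exponentially fast to the exponent obtained by conditioning on the fit. For one scalar constraint, in an exponential family or in the nonparametric model, the limit is the likelihood ratio or the empirical likelihood ratio, whatever the initial statistic. For a studentized statistic, $k$ iterations give relative error $o(1)$ at the level $1-\Phi(x)$ if $x=o(n^{1/2-1/(3\cdot2^k)})$. This zone is in general exact. About $\log_2\log n$ iterations give the zone $x=o(\sqrt n/\log n)$. The $p$-values are shown to follow the exponents for $x\le c\sqrt n/k$ in general, and for $x\le c\sqrt n$ if the hypothesis is parametric or the sample has sufficiently few distinct values.

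**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. observations in a Hausdorff space $S$, with empirical measure $\hat P_n$. Suppose that a hypothesis $\mathcal P$ is tested by a statistic $T(\hat P_n)$. The constrained bootstrap resamples from the maximum likelihood fit $\Pi(\hat P_n)\in\mathcal P$ and produces a $p$-value $p_1$. Bootstrapping $p_1$ itself gives $p_2$, and so on (Beran (1987), (1988), Hall and Martin (1988)). We ask how far into the tail $p_k$ is correct, and what test the sequence approaches.

Our starting point is Ermakov (1996). There the joint large deviations of the empirical and the bootstrap measures are described by a sum of two Kullback–Leibler numbers (see also Chaganty (1997), Trashorras and Wintenberger (2014)). That paper compares bootstrap and true probabilities in the moderate zone, on the logarithmic scale, and notes that the large deviation expressions can seldom be computed. Iteration leads to arbitrarily long chains of such variational problems. We show that for the constrained bootstrap these chains can be analyzed and have a simple limit.

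The relative errors known to us concern one round of resampling. Hall (1990) obtained the zone $x=o(n^{1/3})$ for the standardized mean. Fan, Hall and Yao (2007) and Delaigle, Hall and Jin (2011) obtained $x=o(n^{1/4})$ for calibration by the bootstrap-$t$. Smooth functions of means are treated by Robinson and Skovgaard (1998), and Bahadur slopes of some bootstrap tests by Jing (1994).

Iteration has mainly been studied at fixed levels. The closest work is Lee and Young (2003), where each constrained iteration is shown to equal two ordinary ones in the order of the error. DiCiccio and Young (2008) prove third order agreement of a parametric bootstrap with the conditional test. DiCiccio et al. (2015) compare the $p$-values of different statistics to second order. Davidson (2017) examines iterated $p$-values in a discrete model with fixed sample size.

We find that in the tails the order of the error grows geometrically with $k$. For a studentized statistic the successive zones are
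$$n^{1/3},\quad n^{5/12},\quad n^{11/24},\ \dots$$
In a fixed neighbourhood of the hypothesis the exponents converge. For a scalar constraint their limit is the likelihood ratio, or the empirical likelihood ratio of Owen (1988). These are the statistics with optimal large deviation behaviour (Hoeffding (1965), Bahadur (1971), Kitamura (2001)). Thus iteration repairs the level and also removes the Bahadur inefficiency of the initial statistic.

The mechanism is as follows. Consider the most probable empirical measure in the rejection region. Its fit differs from the true distribution by an amount proportional to the current calibration error. The next iteration therefore squares this error.

Section 2 treats the exponents and the $p$-values, Section 3 the levels, and Section 4 the examples. The proofs are in Section 5. All bootstrap probabilities are exact, with no Monte Carlo error. We write $K(Q,P)$ for the Kullback–Leibler number, $\chi(A)$ for an indicator and $\bar\Phi=1-\Phi$ for the normal tail. The positive constants $C,c$ do not depend on $n$ or $k$ unless this is stated.

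**2. Large deviation probabilities.** Let $Y$ be a measurable map of $S$ into a real separable Hilbert space $H$. Let $\Lambda$ be the set of probability measures $Q$ with $\int\|Y\|dQ<\infty$, and put $y(Q)=\int Y\,dQ$. Fix $\mathcal P\subset\Lambda$ and $P_0\in\mathcal P$. After shifting $Y$ and reducing $H$, we may suppose that $y(P_0)=0$ and that $Y(S)$ spans a dense subspace.

Let $B(r)$ be the open ball of radius $r$ about $0$ in the complexification of $H$. We extend the inner product bilinearly and put $V(r)=y(\Lambda)\cap B(r)$.

The statistic $T(Q)$ and the fit $\Pi(Q)\in\mathcal P$ are defined, measurably, for all empirical measures $Q$. Put $U_0=T$ and
$$p_{k+1}(Q)=\Pr\{U_k(P_n^*)\ge U_k(Q)\}=\bar\Phi(\sqrt n\,U_{k+1}(Q)),$$
where $P_n^*$ is the empirical measure of $n$ independent observations from $\Pi(Q)$. The second equality defines $U_{k+1}\in[-\infty,\infty]$.

Suppose there is a family $P_v\in\mathcal P$, $v\in V(r_0)$, equal to $P_0$ at $v=0$, such that $\Pi(Q)=P_v$ and $T(Q)=T(v)$ whenever $y(Q)=v\in V(r_0)$. Nothing is required for other $Q$. Put $\pi(v)=y(P_v)$ and assume the following.

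**A1.** We have $\sup_v\int e^{r_0\|Y\|}dP_v<\infty$. The functions $T(v)$ and $\psi(v,h)=\log\int e^{\langle h,Y\rangle}dP_v$ have bounded holomorphic extensions to $B(r_0)$ and $B(r_0)\times B(r_0)$.

**A2.** If $v\in V(r_0)$, $R\in\Lambda$ and $w=y(R)\in V(r_0)$, then
$$K(R,P_v)\ge K(R,P_w)+c\|\pi(w)-\pi(v)\|^2 .$$

**A3.** For small $v$ we have $T(\pi(v))=0$. The variance $\sigma^2(v)=\mathrm{Var}_{P_v}\langle\nabla T(\pi(v)),Y\rangle$ is positive at $v=0$.

A2 says that the fit is a nondegenerate maximum of the likelihood. We call $T$ *studentized* if $\sigma\equiv1$. Put $M=3$ in this case and $M=2$ otherwise, and let $M_k=2^kM$.

For $T(v)>0$ define
$$J(v)=\inf\{K(R,P_v):\ y(R)\in V(r_0),\ P_{y(R)}=P_v,\ T(y(R))\ge T(v)\}.\tag{2.1}$$
This is the variational problem that corresponds to conditioning on the fit. For a scalar constraint, $nJ(y(\hat P_n))$ is the log likelihood ratio statistic (Examples 4.1 and 4.2).

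**Theorem 2.1.** *Assume A1–A3. There are $r>r_1>0$ and holomorphic functions $T_0=T,T_1,\dots,T_\infty$ on $B(r)$, with the same sign as $T$ at real points, such that the following holds. If $v\in V(r_1)$ and $T(v)>0$, then*
$$\tfrac12T_{k+1}^2(v)=\inf\{K(R,P_v):\ y(R)\in V(r),\ T_k(y(R))\ge T_k(v)\},\quad k\ge0.\tag{2.2}$$
*Moreover $T_1(v)\le T_2(v)\le\cdots$, and*
$$\tfrac12T_\infty^2(v)=J(v),\qquad 0\le T_\infty(v)-T_k(v)\le(CT_\infty(v))^{M_k-1},\quad k\ge1,\tag{2.3}$$
*where $CT_\infty(v)\le e^{-1}$.*

The next theorem shows that these functions describe the actual $p$-values. Its range is wider under either of two further conditions. Here $c_0$ is a sufficiently small constant.

**B1.** The hypothesis is parametric, as in Example 4.1.

**B2.** The sample lies in a set $S'$ of $N$ points such that $P_{y(Q)}$ is carried by $S'$ whenever $Q$ is carried by $S'$ and $y(Q)\in V(r_0)$. Moreover $k^2\log\binom{n+N-1}{n}\le c_0n$.

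For fixed $k$ and large $n$, the inequality in B2 holds if $N=o(n)$. Put $b=c_0$ if B1 or B2 holds, and $b=c_0/k$ otherwise.

**Theorem 2.2.** *Assume A1–A3. There are $c_0,C,n_0$, independent of $S'$, such that if $n\ge n_0$ and $2\le2^k\le\sqrt n$, then*
$$|U_k(\hat P_n)-T_k(v)|\le C2^k/n\tag{2.4}$$
*for every sample with $v=y(\hat P_n)\in V(r_1)$ and $0\le T(v)\le b$.*

Take $k=\lceil\log_2\log n\rceil$. For these samples with $T(v)>0$, relations (2.3) and (2.4) give
$$\big|\bar\Phi^{-1}(p_k)-\sqrt{2nJ(v)}\big|\le Cn^{-1/2}\log n.\tag{2.5}$$
In the likelihood ratio case, the term subtracted here does not depend on the initial statistic.

Now fix $k$, and let the observations have distribution $Q$ with $v=y(Q)\in V(r_1)$ and $0<T(v)<b$. If B2 is used, suppose that it holds almost surely for all large $n$. By (2.4) and the law of large numbers,
$$-2n^{-1}\log p_k\to T_k^2(v)\quad\text{a.s.}$$
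So $T_k^2$ is the Bahadur slope of the $k$-th $p$-value.

**Remark.** Without B1 or B2, for instance for continuous data in the nonparametric model, we prove (2.4) only for $kT(v)\le c_0$. This restriction does not enter Theorem 2.1, and it does not affect the moderate zones below. We do not know whether it can be removed.

**3. Moderate large deviation probabilities.** We turn to the level of the test. In this section B2 is understood to mean also that $P_v$ is carried by $S'$.

**Theorem 3.1.** *Assume A1–A3. Let $n\ge n_0$, $2\le2^k\le\sqrt n$, $v\in V(r_1)$ and $0\le x\le b\sqrt n$. Then, uniformly,*
$$\frac{P_v\big(p_k(\hat P_n)\le\bar\Phi(x)\big)}{\bar\Phi(x)}=\exp\Big\{-n\Delta_k\Big(v,\frac x{\sqrt n}\Big)+O\Big(\frac{2^k(1+x)}{\sqrt n}\Big)\Big\},\tag{3.1}$$
*where $\Delta_k$ does not depend on $n$ and $0\le\Delta_k(v,t)\le(Ct)^{M_k}$.*

For fixed $k$ the ratio therefore tends to one if $x=o(n^{1/2-1/M_k})$. For $k=\lceil\log_2\log n\rceil$ it tends to one if $x=o(\sqrt n/\log n)$. With this $k$, under B1 or B2 and for small enough $c_0$, the ratio lies between $n^{-C}$ and $n^C$ for all $x\le c_0\sqrt n$.

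The leading term of $\Delta_k$ obeys a recursion. Let $T$ be studentized. Denote by $\Sigma$ the covariance operator of $Y$ under $P_v$, and by $\kappa_3$ the third cumulant of $\langle g,Y\rangle$, where $g=\nabla T(\pi(v))$. Put
$$a_0(v)=-\tfrac16\kappa_3-\tfrac12\langle\Sigma g,\nabla^2T(\pi(v))\Sigma g\rangle,\qquad a_{k+1}(v)=\tfrac12\mathrm{Var}_{P_v}\langle\nabla a_k(\pi(v)),Y\rangle.\tag{3.2}$$
Thus $a_{k+1}$ is half the asymptotic variance of the plug-in estimator of $a_k$.

**Theorem 3.2.** *Assume A1–A3 and let $T$ be studentized. For each fixed $k\ge1$,*
$$\Delta_k(v,t)=a_k(v)t^{M_k}+O(t^{M_k+1}).$$
*Hence for $x=An^{1/2-1/M_k}$, $A>0$, the ratio in (3.1) tends to $\exp\{-a_k(v)A^{M_k}\}$. If $a_k(v)>0$, the zone $x=o(n^{1/2-1/M_k})$ cannot be enlarged.*

**4. Parametric and nonparametric bootstrap.**

**Example 4.1. Parametric hypotheses.** Let $\int e^{\epsilon\|Y\|}dP_0<\infty$ for some $\epsilon>0$. Suppose that near $P_0$ the hypothesis consists of the measures
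$$dQ_\theta=e^{\ell(\theta,Y)}dP_0,\qquad \ell(\theta,v)=\langle\beta(\theta),v\rangle-\kappa(\theta),\qquad\theta\in R^q.$$
Here $\beta$ is analytic, $\beta(0)=0$, and the Fisher information at $0$ is nonsingular.

For small $v$ the function $\ell(\cdot,v)$ is uniformly strictly concave near $0$. Its maximum point $\theta(v)$ is holomorphic by the implicit function theorem. Put $P_v=Q_{\theta(v)}$. Then A1 holds, and
$$\ell(\theta(w),w)-\ell(\theta,w)\ge c|\theta-\theta(w)|^2.\tag{4.1}$$
The left side equals $K(R,Q_\theta)-K(R,P_w)$ if $y(R)=w$ and these numbers are finite. This gives A2.

Suppose further that $H=R^{q+1}$ and $Y$ has nonsingular covariance. Then $\mathcal P$ is a hypersurface in the full exponential family. By the likelihood equations, the set $\{w:P_w=P_v\}$ is locally a segment through $\pi(v)$, transversal to the hypothesis. By A3, $T$ is strictly monotone on it.

The minimum of $K(R,P_v)$ under $y(R)=w$ is attained in the full family. It is convex in $w$ and vanishes at $\pi(v)$. Hence the infimum (2.1) corresponds to $w=v$, and $nJ$ is the log likelihood ratio statistic. One instance is the Behrens–Fisher problem with equal sample sizes and Welch's statistic as $T$.

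**Example 4.2. Empirical likelihood.** Let $S=[-1,1]^d$, $H=\ell^2$ and $Y(x)=(x^\alpha/\omega_\alpha)_\alpha$, where $\alpha$ runs over the multi-indices and $\omega_\alpha=\prod_i(1+\alpha_i)$. We do not center $Y$ in this verification.

Identify a vector $f$ with the function $\langle f,Y(x)\rangle$. Since
$$\sup_\alpha\sum_{\beta\le\alpha}\Big(\frac{\omega_\alpha}{\omega_\beta\,\omega_{\alpha-\beta}}\Big)^2<\infty,$$
the Cauchy–Schwarz inequality gives $\|fg\|\le C\|f\|\|g\|$. So these functions form a Banach algebra. A vector $p$ also acts as the functional $p(f)=\langle p,f\rangle$, and we put $(fp)(g)=p(fg)$.

Let the hypothesis be $\theta(y(Q))=\theta_0$, where $\theta$ is real valued and analytic, for example an analytic function of finitely many moments. Put $\iota_p=\nabla\theta(p)-p(\nabla\theta(p))\cdot1$. Suppose that this influence function has positive variance at $P_0$. Then the map
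$$(p,\lambda)\mapsto((1+\lambda\iota_p)p,\ \theta(p))$$
has an invertible derivative at $(y(P_0),0)$. Therefore the equations $(1+\lambda\iota_p)p=v$, $\theta(p)=\theta_0$ have a solution holomorphic in $v$.

For $v=y(Q)$ define $dP_v=dQ/(1+\lambda\iota_p)$, so that $y(P_v)=p$. Evaluating the first equation at $1$ gives $(1-p(1))(1-\lambda p(\nabla\theta))=0$. Hence $P_v$ is a probability measure. Since $\psi(v,h)=\log p(e^h)$, A1 holds for every analytic $T$.

To check A2, write $dR=(1+\lambda\iota)dP_w$ with $|\lambda\iota|\le1/2$. We may suppose $K(R,P_v)<\infty$, and we put $f=dP_w/dP_v$. Then
$$K(R,P_v)-K(R,P_w)=\int(1+\lambda\iota)(f\log f-f+1)\,dP_v+\lambda\int\iota\,d(P_w-P_v).$$
The first term is at least $\frac12K(P_w,P_v)\ge c\|\pi(w)-\pi(v)\|^2$, by Pinsker's inequality. The second is $O(|\lambda|\,\|\pi(w)-\pi(v)\|^2)$, because $\theta$ takes the same value at $\pi(w)$ and $\pi(v)$. This proves A2. Null measures outside a neighbourhood of $P_0$ have $K(R,\cdot)\ge c$, so $P_w$ is the empirical likelihood fit.

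The measures with a given fit $P$ form the segment $(1+\lambda\iota)P$. Along it $T$ is strictly monotone by A3, and $K(\cdot,P)$ increases with $|\lambda|$ on either side of $0$. Consequently
$$nJ(y(\hat P_n))=nK(\hat P_n,\Pi(\hat P_n))=-\log\max\Big\{\prod_inq_i:\ \theta\Big(\sum_iq_iY(X_i)\Big)=\theta_0\Big\},$$
where $q$ runs over the probability vectors.

In B2 we can take for $S'$ the set of observed values. For fixed $k$, B2 thus covers every discrete distribution, and also continuous data rounded to a grid of $o(n)$ points.

**Example 4.3. Student's statistic.** In Example 4.2 let $d=1$, let the hypothesis be that the mean is zero, and let $T$ be the mean divided by the standard deviation. Formula (3.2) gives $a_0=\gamma/3$, where $\gamma$ is the skewness.

By the equations for the fit, $\nabla a_k$ is, up to a constant, the residual of the ordinary influence function of $a_k$ after regression on $1$ and $X$. With $Z$ the standardized observation, we get
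$$a_1=\tfrac1{18}\min_{\alpha,\beta}E\big(Z^3-\tfrac32\gamma Z^2-\alpha-\beta Z\big)^2.$$
By induction each $a_k$ is a polynomial in standardized moments. For $k\ge1$ it vanishes at two-point distributions, since every function on two points is affine.

Let $P'$ be any nondegenerate null distribution, and let $P''$ be a two-point null distribution with different skewness. Consider the segment $(1-\epsilon)P'+\epsilon P''$. If $a_{k+1}$ vanishes on it, the influence function of $a_k$ is almost surely affine, so $a_k$ is constant on the segment. For $k\ge1$ this constant is $a_k(P'')=0$. Descending in $k$, we find that $a_0$ is constant, a contradiction.

Each $a_k$ is analytic in $\epsilon$. So for all but countably many $\epsilon$, *all the zones $x=o(n^{1/2-1/(3\cdot2^k)})$, $k\ge1$, are exact.*

**Example 4.4. Independence.** Take $S$ and $Y$ as in Example 4.2 with $d=2$. Let $\Pi(Q)$ be the product of the marginals of $Q$, and let $T$ be the correlation coefficient, with nondegenerate marginals at $P_0$. The map $\pi$ is a continuous quadratic map, so A1 holds. A2 follows from the identity $K(R,P_v)=K(R,P_w)+K(P_w,P_v)$.

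Here (2.1) is a minimum over measures with the observed marginals. This is the variational problem of the permutation test (compare Lemma 3.1 in the arXiv version of Trashorras and Wintenberger (2014)).

**5. Proofs of Theorems 2.1, 2.2, 3.1 and 3.2.** We first prove order doubling for germs of holomorphic functions. Then we show that all iterates exist on a common neighbourhood. For this we use shrinking complex domains, as in Kolmogorov (1954). The passage to finite $n$ rests on Cramér's change of measure.

*Identity principle.* A holomorphic function $f$ on $B(\epsilon)$ that vanishes on $V(\epsilon)$ vanishes identically. Indeed, the set $y(\Lambda)$ is convex and contains $0$. So for $v_i\in y(\Lambda)$, the function $f(\sum a_iv_i)$ vanishes for small $a_i\ge0$, and hence for all complex $a_i$ in its domain. Such combinations are dense. In particular, the extensions in A1 are real at real points.

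*Coordinates on the hypothesis.* A2 with $R=P_v$ gives $P_{\pi(v)}=P_v$. By the identity principle, the relations $\pi\circ\pi=\pi$, $\psi(\pi(v),h)=\psi(v,h)$ and $T\circ\pi=0$ hold in a complex neighbourhood of $0$.

Thus $\pi_0=D\pi(0)$ is a projection. Put $\xi=\pi_0\circ\pi$. Fixed points $z,z'$ of $\pi$ near $0$ satisfy $z-z'=\pi_0(z-z')+o(\|z-z'\|)$. Hence
$$\|\xi(v)-\xi(w)\|\asymp\|\pi(v)-\pi(w)\|.$$
On the range of $\pi_0$, the map $\xi$ has the identity as its derivative at $0$, and so it has a local inverse. Therefore $u=\xi(v)$ is a holomorphic coordinate for $\pi(v)$, and it fills a neighbourhood of $0$ in that range. We write
$$\psi_u(h)=\psi(v,h),\qquad m_u=\pi(v),\qquad\Sigma_u=\nabla^2\psi_u(0).$$
Call $u$ *admissible* if $u=\xi(v)$ for a small $v\in y(\Lambda)$, and put $P^u=P_v$. A holomorphic function that vanishes at all small admissible $u$ vanishes identically.

*Two inequalities.* For admissible $u$ and small real $h$, put $dR^{u,h}=e^{\langle h,Y\rangle-\psi_u(h)}dP^u$. By A1, $\|Y\|$ has a uniformly bounded exponential moment under these measures. Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1985)) gives, for the mean $\bar Y$ of $n$ observations,
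$$R^{u,h}(\|\bar Y-y(R^{u,h})\|\ge x)\le2e^{-cnx^2},\qquad0\le x\le1.\tag{5.1}$$
For small real $g$ we have $K(R,R^{u,h})\ge\langle g,y(R)-y(R^{u,h})\rangle-C\|g\|^2$. Hence
$$K(R,R^{u,h})\ge c\min\{1,\|y(R)-y(R^{u,h})\|^2\}.\tag{5.2}$$

*The bootstrap step.* Call $F$ *regular* if it is holomorphic near $0$, real at real points, satisfies $F\circ\pi=0$, and has $\sigma_F^2(0)>0$. Here $\sigma_F^2(u)=\langle\nabla F(m_u),\Sigma_u\nabla F(m_u)\rangle$. Consider the equation
$$\Psi_F(w,\lambda;u,t):=\big(w-\nabla\psi_u(\lambda\nabla F(w)),\ F(w)-t\big)=0.\tag{5.3}$$
With $g=\nabla F(0)$, its derivative in $(w,\lambda)$ at the origin is $(\dot w,\dot\lambda)\mapsto(\dot w-\dot\lambda\Sigma_0g,\langle g,\dot w\rangle)$, which is invertible. So (5.3) has a holomorphic solution $(w,\lambda)(u,t)$, equal to $(m_u,0)$ at $t=0$. Put
$$h=\lambda\nabla F(w),\qquad I(u,t)=\langle h,w\rangle-\psi_u(h).$$
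Differentiation gives $\partial_tI=\lambda=t/\sigma_F^2(u)+O(t^2)$. Therefore $\rho(u,t)=t(2I/t^2)^{1/2}$ is holomorphic. Define
$$F^+(z)=\rho(\xi(z),F(z)).$$
This function is regular and $\sigma_{F^+}\equiv1$. We set $T_{k+1}=T_k^+$, and write $w_k,\lambda_k,I_k,\rho_k,\Psi_k$ for the objects attached to $T_k$.

**Lemma 5.1.** *Let $r$ be small. For admissible $u$ and $t\ge0$, both small,*
$$I(u,t)=\min\{K(R,P^u):\ y(R)\in V(r),\ F(y(R))\ge t\},$$
*and the minimum is attained at $R^{u,h}$. The neighbourhoods can be chosen uniformly over any family of regular functions that are uniformly bounded on a common ball and have $\sigma_F(0)\ge c$.*

*Proof.* The measure $R^{u,h}$ has mean $w$, and $K(R^{u,h},P^u)=I$. If $z=y(R)\in V(r)$, then
$$K(R,P^u)=I+K(R,R^{u,h})+\lambda\langle\nabla F(w),z-w\rangle.\tag{5.4}$$
By (5.2) and Taylor's formula, this is at least $I+\lambda(F(z)-t)+(c-C\lambda)\|z-w\|^2$. Uniformity follows from Cauchy's estimates. ∎

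For holomorphic germs, $O(t^\nu)$ will mean divisibility by $t^\nu$.

**Lemma 5.2.** *Let $F$ be regular and $\partial_uI=O(t^\nu)$, $\nu\ge2$. Let $I^+$ be attached to $F^+$. Then*
$$\xi(w(u,t))-u=O(t^\nu),\qquad I^+(u,t)-t^2/2=O(t^{2\nu}).$$
*Moreover $I^+(u,t)\ge t^2/2$ for small admissible $u$ and small $t\ge0$.*

*Proof.* Let $u$ be admissible and $t>0$. Put $R=R^{u,h}$ and $u'=\xi(w)$, which is also admissible. By A2 and Lemma 5.1,
$$I(u,t)=K(R,P^u)\ge K(R,P^{u'})+c\|u'-u\|^2\ge I(u',t)+c\|u'-u\|^2.$$
On the other hand, $|I(u,t)-I(u',t)|\le Ct^\nu\|u'-u\|$. Hence
$$\|u'-u\|\le Ct^\nu,\qquad I(u,t)\le I(u',t)+Ct^{2\nu}.$$

Put $t'=F^+(w)=\rho(u',t)$. The measure $R$ is feasible for $F^+$ at level $t'$, so
$$I^+(u,t')\le I(u,t)\le t'^2/2+Ct^{2\nu}.$$
For the opposite bound, let $R^+$ be the minimizer for $F^+$ at level $t'$, and put $z=y(R^+)$. Then
$$I^+(u,t')=K(R^+,P^u)\ge K(R^+,P^{\xi(z)})\ge I(\xi(z),F(z))=t'^2/2.\tag{5.5}$$

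We have $t'\asymp t$, and $t'$ fills a right neighbourhood of $0$. So the relevant Taylor coefficients in $t$ vanish for admissible $u$. By the identity principle they vanish for all $u$. ∎

Since $I_0=t^2/(2\sigma^2)+O(t^3)$, we have $\partial_uI_0=O(t^M)$. By induction,
$$\xi(w_k)-u=O(t^{M_k}),\qquad I_k-t^2/2=O(t^{M_k}),\qquad k\ge1.\tag{5.6}$$
So far the neighbourhoods and constants depend on $k$. The next lemma removes this dependence.

**Lemma 5.3.** *The functions $T_k$ extend to a common ball and converge there uniformly to a regular function $T_\infty$, for which $\xi(w_\infty)=u$ and $\lambda_\infty=t$. On a common neighbourhood of $(0,0)$, for all $k\ge1$,*
$$\|\xi(w_k)-u\|+|I_k-t^2/2|\le(C|t|)^{M_k},\quad|\rho_k-t|\le(C|t|)^{M_k-1},\quad|\partial_t\rho_k-1|\le4^{-k}.\tag{5.7}$$

*Proof.* Write $x=(w,\lambda)$, and let $A=D_x\Psi_1$ at the origin. Let $L\ge2\|A\|+1$ be a Lipschitz constant of $\xi$ near $0$. Put $\gamma_k=(3/4)^k/20$, and fix $\kappa>0$ such that $L\kappa8^{-k}\le\gamma_k/2$ for all $k$. For a small $s$, chosen last, put
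$$s_1=s,\quad s_{k+1}=s_k-2s\gamma_k\ge0.7s,\quad\delta_k=\kappa s8^{-k},\quad W_k=\{\|u\|<s_k,\ |t|<s_k\}.$$
Until the end of the induction, no constant depends on $s$. Define
$$\Theta_k=(\xi(w_k)-u,\ \lambda_k-t),\qquad\epsilon_k=\sup_{W_k}\|\Theta_k\|.$$
By (5.6), $\Theta_k$ vanishes at $t=0$ to order at least $M_k-1\ge2^k$. In particular $\epsilon_1\le s^2$ for small $s$.

We prove the following by induction on $k\ge1$.

(i) $T_k$ is holomorphic on an open set $O_k\ni0$. The solution $x_k=(w_k,\lambda_k)$ is holomorphic on $W_k$.

(ii) For $(u,t)\in W_k$, the ball of radius $\delta_k$ about $x_k(u,t)$ lies in the corresponding ball for $k=1$, and its $w$-projection lies in $O_k$. On this ball,
$$\|A^{-1}D_x\Psi_k-\mathrm{Id}\|\le\tfrac12-2^{-k-1}.$$

(iii) With a constant $C_1$ defined below,
$$\epsilon_k\le s^2\prod_{j=1}^{k-1}C_18^je^{-\gamma_j2^j}.$$

Since $\gamma_j2^j=(3/2)^j/20$, (iii) implies $\epsilon_k\le C_0s^2200^{-k}$, where $C_0$ depends only on $C_1$. On the balls in (ii) we have $\|x\|\le Cs$ and $\|\nabla T_k\|\le L$. For $k=1$ all three statements hold when $s$ is small, with $O_1$ a fixed ball.

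Suppose they hold for $k$. The Schwarz lemma gives $|\lambda_k-t|\le\epsilon_k|t|/s_k$, so that $|2I_k/t^2-1|\le\epsilon_k/s_k<1$. Thus $\rho_k$ is holomorphic on $W_k$ and $|\rho_k-t|\le\epsilon_k$. The function $T_{k+1}$ is therefore defined on
$$O_{k+1}=\{w\in O_k:\ (\xi(w),T_k(w))\in W_k\},$$
and $|T_{k+1}-T_k|\le\epsilon_k$ there.

Let $W_k'$ be defined like $W_k$, with radius $s_k-s\gamma_k$, and let $(u,t)\in W_k'$. If $\|w-w_k(u,t)\|<\delta_k$, then
$$\|\xi(w)-u\|\le\epsilon_k+L\delta_k<s\gamma_k,\qquad|T_k(w)-t|\le L\delta_k<s\gamma_k.$$
Hence $w\in O_{k+1}$. On the ball of radius $\delta_k/2$, Cauchy's estimate gives $\|\nabla T_{k+1}-\nabla T_k\|\le2\epsilon_k/\delta_k$. Since $|\lambda|\le Cs$, on that ball
$$\|A^{-1}(\Psi_{k+1}-\Psi_k)\|\le C(s\epsilon_k/\delta_k+\epsilon_k)\le C8^k\epsilon_k=:\beta_k.$$
A second Cauchy estimate shows that on the ball of radius $\delta_k/4$ the derivative of this difference is at most
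$$4\beta_k/\delta_k\le CC_0s(64/200)^k\le2^{-k-2}$$
for small $s$.

So $x\mapsto x-A^{-1}\Psi_{k+1}$ has Lipschitz constant at most $1/2$ on this ball, and it moves the center by at most $\beta_k$. It therefore has a fixed point $x_{k+1}$ with
$$\|x_{k+1}-x_k\|\le2\beta_k\le\delta_k/8.$$
As a uniform limit of iterates, $x_{k+1}$ is holomorphic on $W_k'$. It vanishes at the origin, so it continues the germ defined by (5.3). This proves (i) and (ii) for $k+1$.

On $W_k'$ we have $\|\Theta_{k+1}\|\le\epsilon_k+C\beta_k\le C_18^k\epsilon_k$, which defines $C_1$. The Schwarz lemma in $t$, for a zero of order $2^k$, now gives
$$\epsilon_{k+1}\le(1-\gamma_k)^{2^k}C_18^k\epsilon_k.$$
This is (iii), and the induction is complete.

Fix $s$ so that also $\sum\epsilon_k\le s/4$. Every $w\in O_1$ with $\|\xi(w)\|<s/2$ and $|T_1(w)|<s/4$ then belongs to all $O_k$. On this set $T_k$ converges uniformly. Since $\sum\beta_k<\infty$, the solutions $x_k$ converge too. Near the origin their limit solves (5.3) for $T_\infty$ and has $\Theta_\infty=0$.

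Finally, (5.7) follows on $\{\|u\|,|t|<s/2\}$ from the bound on $\epsilon_k$, relations (5.6), the Schwarz lemma and Cauchy's estimate. ∎

**Proof of Theorem 2.1.** By Lemma 5.3, Lemma 5.1 applies uniformly to all $T_k$, $0\le k\le\infty$. This gives (2.2). It also shows that (5.5) holds on a common neighbourhood. So $I_k\ge t^2/2$ for $k\ge1$, and hence $T_{k+1}\ge T_k$.

Composing the maps $\rho_j(u,\cdot)$ and using (5.7), we get
$$T_k=\varphi_k(\xi,T),\qquad\varphi_k(u,0)=0,\qquad c\le\partial_t\varphi_k\le C\tag{5.8}$$
at real points, for $1\le k\le\infty$. Summing the second bound in (5.7) gives the inequality in (2.3).

It remains to identify the limit. Put $u=\xi(v)$ and $t=T_\infty(v)$. Let $R$ be feasible in (2.1). If $y(R)\in V(r)$, then $T_\infty(y(R))\ge t$ by (5.8), so $K(R,P_v)\ge I_\infty(u,t)=t^2/2$. If $y(R)\notin V(r)$, then $K(R,P_v)\ge c>t^2/2$ by (5.2), provided $r_1$ is small.

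Conversely, the minimizer for $T_\infty$ has $\xi(w_\infty)=u$ and $T_\infty(w_\infty)=t$. Its fit is therefore $P_v$, and $T(w_\infty)=T(v)$ by (5.8). It is feasible in (2.1), so $J(v)=t^2/2$. ∎

For finite $n$ we need two more lemmas. Put $\omega_j(t)=n^{-1/2}e^{-nI_j(u,t)}$.

**Lemma 5.4.** *Let $r$, the admissible point $u$ and $t\ge0$ be small. Let $G\subset B(r)$ be a Borel set containing the real ball of radius $\delta$ about $w_j(u,t)$, where $n\delta^2\ge C\log n$. Then, uniformly in $j\ge0$,*
$$\big|P^u(T_j(\bar Y)\ge t,\ \bar Y\in G)-\bar\Phi(\sqrt n\rho_j(u,t))\big|\le C\omega_j(t).$$
*For $t\le0$ the same holds with the event $T_j(\bar Y)<t$ and with $\Phi$ in place of $\bar\Phi$.*

*Proof.* We drop the index $j$ and write $F=T_j$. Let $E$ denote expectation under $R=R^{u,h}$. Put $Z=\sqrt n(\bar Y-w)$ and $\zeta=\langle\nabla F(w),Z\rangle$. The probability equals
$$e^{-nI}E\big[e^{-\sqrt n\lambda\zeta}\chi(F(\bar Y)\ge t,\ \bar Y\in G)\big].$$
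On $B(r)$ we have $|\sqrt n(F(\bar Y)-t)-\zeta|\le C\|Z\|^2/\sqrt n$. So the indicator differs from $\chi(\zeta\ge0)$ in only two cases.

The first is $\bar Y\notin G$ and $\zeta\ge0$. By (5.1) it contributes at most $2e^{-cn\delta^2}\le Cn^{-1/2}$ to the expectation.

The second is $\bar Y\in B(r)$ and $|\zeta|\le C\|Z\|^2/\sqrt n$. It contributes at most
$$\sum_{1\le i\le2r\sqrt n+1}e^{C\lambda i^2}R\big(|\zeta|\le Ci^2/\sqrt n,\ \|Z\|\ge i-1\big).$$
Split $Z$ into the sums over the two halves of the sample. One of them has norm at least $(i-1)/2$, which by (5.1) has probability at most $Ce^{-ci^2}$. Condition on that half, and apply the Berry–Esseen inequality to the other. The probability in the sum is then at most $Ci^2n^{-1/2}e^{-ci^2}$. For small $\lambda$ the whole sum is $O(n^{-1/2})$.

Put $\mu(x)=e^{x^2/2}\bar\Phi(x)$ and $\varsigma^2=E\zeta^2$. The function $e^{-\sqrt n\lambda x}\chi(x\ge0)$ has variation at most $2$. So the Berry–Esseen inequality gives
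$$E[e^{-\sqrt n\lambda\zeta}\chi(\zeta\ge0)]=\mu(\sqrt n\lambda\varsigma)+O(n^{-1/2}).$$
Finally, $\lambda\varsigma=\rho(1+O(t))$ and $|\mu'(x)|\le C(1+x)^{-2}$. Hence $\mu(\sqrt n\lambda\varsigma)=\mu(\sqrt n\rho)+O(n^{-1/2})$, and the claim follows.

The argument is unchanged for a strict inequality. For $t\le0$ we apply it to $-F$. ∎

**Lemma 5.5.** *Assume B1, or assume B2 with $P^u$ carried by $S'$. Put $D_n=C\log n$ or $D_n=\log\binom{n+N-1}{n}$ respectively. For $j\ge1$, $a\ge0$ and $\eta>0$,*
$$P^u\big(U_j\ge a,\ \bar Y\in B(r),\ \|\xi(\bar Y)-u\|\ge\eta\big)\le\exp\{-na^2/2-cn\eta^2+D_n\}.$$

*Proof.* Put $\alpha=\bar\Phi(\sqrt na)\le e^{-na^2/2}$.

Under B2 we count types, as in Hoeffding (1965). Let $Q$ be an empirical measure in the event. By A2, its probability under $P^u$ is at most $e^{-cn\eta^2}$ times its probability under $\Pi(Q)$. The latter is at most $p_j(Q)\le\alpha$, since the outcome $P_n^*=Q$ is counted in $p_j(Q)$. There are at most $e^{D_n}$ such measures.

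Under B1, divide $\theta(V(r))$ into at most $Cn^q$ cells of diameter $1/n$. Fix a cell and a point $\theta'$ in it. Let $\nu$ be the restriction of $Q_{\theta'}^n$ to $\{\bar Y\in B(r)\}$. On this set the likelihood ratio of any two points of the cell is bounded. So if the fit of $Q$ lies in the cell,
$$p_j(Q)\ge c\,\nu(U_{j-1}\ge U_{j-1}(Q)).$$
It follows that the samples with $\bar Y\in B(r)$, fit in the cell and $p_j\le\alpha$ have $\nu$-measure at most $C\alpha$. For such samples in our event, (4.1) bounds the density of $(P^u)^n$ with respect to $\nu$ by $Ce^{-cn\eta^2}$. We sum over the cells. ∎

**Proof of Theorems 2.2 and 3.1.** Take $r$ so small that the lemmas apply, and that for $z\in V(r)$ the maps $\rho_j(\xi(z),\cdot)$ are defined on a common interval about $0$ containing all the values $T_j(z)$. On this interval
$$L_j^{-1}\le\partial_t\rho_j\le L_j,\qquad L_*=\prod_{j\ge0}L_j<\infty.$$
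Choose $\tau>0$ so that Lemma 5.4 applies, and $\|w_j(u,t)\|\le r/4$, for $\|u\|,|t|\le\tau$.

We next choose a large $C_2$, then a small $c_1$, and finally $c_0$ and $n_0$. Put $b'=c_1/k$. Put $b''=c_1$ under B1 or B2, and $b''=b'$ otherwise. For $1\le j\le k$ define
$$\eta_j=\frac\tau{4k}+(C_2c_1)^{2^j},\qquad\tau_1=\tau,\qquad\tau_{j+1}=\tau_j-\eta_j\ge\tau/2.$$
Let $G_0=B(r)$ and $G_j=\{z\in B(r):\|\xi(z)\|\le\tau_j\}$. Under B2, all measures considered below are carried by $S'$.

We construct intervals $E_j=[-t_j',t_j'']\subset[-b',b'']$ and numbers $d_j$ such that
$$\big|[U_j(Q)]_j-[T_j(y(Q))]_j\big|\le d_j\quad\text{whenever }y(Q)\in G_j.\tag{5.9}$$
Here $[\cdot]_j$ denotes the nearest point of $E_j$. For $j=0$ take $E_0=[-b',b'']$ and $d_0=1/n$.

Suppose (5.9) holds for $j$, and let $u$ be admissible with $\|u\|\le\tau_{j+1}$. Let $a$ belong to $E_j^\circ=[-t_j'+2d_j,\,t_j''-2d_j]$. On the event $\bar Y\in G_j$,
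$$\{T_j\ge a+d_j\}\subset\{U_j\ge a\}\subset\{T_j\ge a-d_j\}.\tag{5.10}$$
By (5.7), $G_j$ contains the ball of radius $c/k$ about $w_j(u,t)$ for every $t\in E_j$. Since $k\le\log_2n$, Lemma 5.4 applies with $G=G_j$.

We now bound the contribution of $\bar Y\notin G_j$. If $|t|\le b'$, then $I_j(u,t)\le Cc_1^2/k^2$, and (5.1) gives
$$P^u(\bar Y\notin G_j)\le2e^{-cn/k^2}\le\omega_j(t).$$
This also lets us pass to the complementary event in Lemma 5.4 when $t<0$.

The case $t=a-d_j>b'$ arises only under B1 or B2. There $P^u(\bar Y\notin B(r))\le2e^{-cn}\le\omega_j(t)$, which is enough for $j=0$. For $j\ge1$, (5.7) gives
$$I_j(u,t)\le a^2/2+(Cc_1)^{2^{j+1}}.$$
By the choice of $C_2$, $c_0$ and $n_0$,
$$cn\eta_j^2\ge n(Cc_1)^{2^{j+1}}+D_n+\log n.$$
So Lemma 5.5 yields $P^u(U_j\ge a,\ \bar Y\notin G_j)\le2\omega_j(t)$.

In all cases, (5.10) and Lemma 5.4 give
$$\bar\Phi(\sqrt n\rho_j(u,a+d_j))-C\omega_j(a+d_j)\le P^u(U_j\ge a)\le\bar\Phi(\sqrt n\rho_j(u,a-d_j))+C\omega_j(a-d_j).$$
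If $|x|\le\sqrt n/(2C')$ and $n$ is large, then
$$|\bar\Phi(x\pm C'/\sqrt n)-\bar\Phi(x)|\ge C'e^{-x^2/2}/(8\sqrt n).$$
Take $C'=8C$. Since $c_1$ is small, the error terms are absorbed by a shift of $\rho_j$ by $C'/n$. Thus the nondecreasing function $\Gamma_u(a)=n^{-1/2}\bar\Phi^{-1}(P^u(U_j\ge a))$ satisfies
$$|\Gamma_u(a)-\rho_j(u,a)|\le L_jd_j+C'/n,\qquad a\in E_j^\circ.\tag{5.11}$$

Let $z=y(Q)\in G_{j+1}$ and $u=\xi(z)$. Then
$$U_{j+1}(Q)=\Gamma_u(U_j(Q)),\qquad T_{j+1}(z)=\rho_j(u,T_j(z)).$$
Put
$$d_{j+1}=2L_jd_j+C'/n,\qquad t_{j+1}=(t_j-2d_j)/L_j-d_{j+1},$$
where $t_j$ stands for either $t_j'$ or $t_j''$. Both $\Gamma_u$ and $\rho_j(u,\cdot)$ send the ends of $E_j^\circ$ to the corresponding ends of $E_{j+1}$ or beyond. So replacing their arguments by the nearest points of $E_j^\circ$ does not change $[U_{j+1}]_{j+1}$ or $[T_{j+1}]_{j+1}$. These nearest points differ by at most $d_j$. Now (5.11) gives (5.9) for $j+1$.

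The recursion yields $d_j\le C2^j/n\le Cn^{-1/2}$ and $t_j\ge t_0/L_*-Cn^{-1/2}\ge t_0/(2L_*)$. For small $r_1$ and $c_0$, the samples in Theorem 2.2 have $v\in G_k$. By (5.8), $T_k(v)$ lies in $E_k$ at distance more than $d_k$ from its ends. So (5.9) is (2.4).

For Theorem 3.1 we use (5.11) with $j=k$, $u=\xi(v)$ and $a=x/\sqrt n$. It gives
$$P_v(p_k\le\bar\Phi(x))=\bar\Phi\big(\sqrt n\rho_k(u,a)+O(2^k/\sqrt n)\big).$$
The derivative of $\log\bar\Phi(x)$ is $O(1+|x|)$, and $\mu(\sqrt n\rho_k(u,a))/\mu(x)=1+O(a)$. This proves (3.1) with $\Delta_k=I_k-t^2/2$. The bounds on $\Delta_k$ are (5.5) and (5.7). ∎

**Proof of Theorem 3.2.** For $k\ge0$, let $a_k(u)$ now denote the coefficient in
$$I_k=t^2/2+a_k(u)t^{M_k}+O(t^{M_k+1}).$$
We show that these coefficients satisfy (3.2). Expanding (5.3) for $F=T$ gives
$$t=\lambda+\lambda^2\big(\tfrac12\kappa_3+\tfrac32\langle\Sigma g,\nabla^2T\,\Sigma g\rangle\big)+O(\lambda^3).$$
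Together with $\partial_tI_0=\lambda$, this proves the formula for $a_0$.

Fix $k$, and put $F=T_k$ and $\nu=M_k$. Composing the maps $\rho_j(u,\cdot)$, $j\ge k$, we can write $\frac12T_\infty^2=\tilde J(\xi,F)$. By (5.7),
$$\tilde J(u,t)=I_k(u,t)+a_{k+1}(u)t^{2\nu}+O(t^{2\nu+1}).\tag{5.12}$$

Let $u$ be admissible and $t>0$. Let $R=R^{u,h}$, with mean $w$, be the minimizer for $F$ at level $t$. Let $R'=R^{u,h'}$, with mean $w'$, be the minimizer for $T_\infty$ at level $(2\tilde J(u,t))^{1/2}$. By Lemma 5.3,
$$\xi(w')=u,\qquad F(w')=t,\qquad K(R',P^u)=\tilde J(u,t).$$
Put $f=\nabla(a_k\circ\xi)(m_u)$. Since $\lambda_\infty$ equals the level,
$$h'=\nabla(\tfrac12T_\infty^2)(w')=\partial_t\tilde J\,\nabla F(w')+t^\nu f+O(t^{\nu+1}).$$
Also $h=\partial_tI_k\,\nabla F(w)$, and $\partial_t\tilde J-\partial_tI_k=O(t^{2\nu-1})$ by (5.12). Since $\|w'-w\|\le C\|h'-h\|$, we obtain
$$h'-h=t^\nu f+O(t^{\nu+1}).$$

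Now apply (5.4) to $R'$. Because $F(w')=F(w)$, its last term is $O(t\|w'-w\|^2)$. Therefore
$$\tilde J-I_k=K(R',R)+O(t^{2\nu+1})=\tfrac12t^{2\nu}\langle f,\Sigma_uf\rangle+O(t^{2\nu+1}).$$
Comparison with (5.12) gives the recursion (3.2). The remaining assertions follow from (3.1). ∎
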